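\documentclass{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pool}{\mathcal{N}}
\newcommand{\Sin}{S^{\mathrm{in}}}
\newcommand{\Sout}{S^{\mathrm{out}}}
\newcommand{\Ch}{\mathcal{T}}

\title{Internet Computing: How Many Workers to Select\\ When None Is Always Available}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In Internet-based master-worker computing, a master sends each task to at most $n$ workers from a pool of $N$, and sees the availability of those workers only. Reputation is known to make such a system eventually correct when the workers are altruistic or malicious and one altruistic worker is always available. We assume only that an unknown group of $k$ altruistic workers has a member available in every round. Otherwise availability may be correlated and adversarial, provided it is fixed before the master draws the team of the round.

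We study the optimal worst-case expected number $M$ of rounds without a reply in an infinite execution, for a master that knows $k$ and has no limit on the time spent choosing teams. For $2\le k\le N^{1-\Omega(1)}$ we prove a threshold at team size $\Lambda=\log_2\binom Nk$. If $n=o(\Lambda)$, then $M=\binom Nk^{1-o(1)}$. If $n=\omega(\Lambda)$, then $M\le N\binom Nk^{o(1)}$. Below the threshold each additional worker asymptotically halves the cost: $M=\binom Nk2^{-(1+o(1))n}$ for $k\ll n\ll\Lambda$. For $Ck^{3/2}\log N\le n\le\sqrt N$, with $C$ an absolute constant, $M=\Theta(kN/n)$. The mechanism keeps reputations for groups of workers and estimates them from small probes by approximate inclusion-exclusion. Combined with auditing, it is eventually correct even if all other workers collude on their answers.
\end{abstract}

\section{Introduction}

Volunteer computing platforms such as BOINC~\cite{boinc} obtain their computing power from machines that they do not control. A worker may return a wrong result, or none at all. The first problem has been addressed with voting and spot checks~\cite{sarmenta}, with incentives and reputation~\cite{opodis}, and more recently with supervised protocols that tolerate an adversarial majority~\cite{supervised}.

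Christoforou, Fern\'andez Anta, Georgiou and Mosteiro~\cite{pool} treated the two problems together. In each round, their master sends a task to the $n$ workers of highest reputation in a pool of $N$, where reputation measures both truthfulness and responsiveness. For pools of altruistic and malicious workers they proved \emph{eventual correctness}: from some round on, the master always gets the right result with minimal auditing. Their theorems need an altruistic worker that is always available. They also observed that this cannot be avoided when workers are available independently of each other.

However, the measurements quoted in~\cite{pool} show that few hosts come close to permanent availability. Real availability is also correlated~\cite{kondo}, and systems seek the \emph{collective} availability of a set of hosts~\cite{andrzejak}. Three office machines in different time zones can cover a day that none of them covers alone. So a natural hypothesis is that the pool contains a \emph{covering group}: $k$ altruistic workers, at least one of which is available in each round. (Set timeliness~\cite{aguilera} is a similar relaxation in the theory of partial synchrony.) The case $k=1$ is the hypothesis of~\cite{pool}.

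The members of a covering group may each look worse than every other worker, and then ranking by reputation can miss them forever. Trying all groups in turn works, but may cost about $\binom Nk$ rounds without a reply. We ask how much of this cost can be removed by selecting $n>k$ workers per round.

The closest results come from online learning. For $n=k$, Simchowitz, Jamieson and Recht~\cite{bestofk} showed that dependent arms can force a learner to consider essentially all $k$-sets. Tajdini, Jain and Jamieson~\cite{tajdini} studied the trade-off between such a search and greedy selection. Online greedy algorithms~\cite{streeter,ranked} avoid the search but only approximate the best set. For example, Pasteris et al.~\cite{summax} obtain a fraction $1-(1-1/k)^n$ of the reward of the best $k$-set, up to sublinear regret and with weaker feedback than ours. For fixed $n$, this allows a constant fraction of rounds without a reply. Falck and Orton~\cite{falck} compete with the best $k$-set itself, using a team whose size grows with the number of rounds $T$, as $k\log T$ or faster. Eventual correctness asks for finitely many failures in an infinite execution with a team of fixed size. To our knowledge, the cost of this as a function of $n$ has not been studied.

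\paragraph{Our contributions.}
Let $M$ be the optimal worst-case expected number of rounds without a reply, given that a covering group of known size $k$ exists and that availability cannot react to the current team. Let $\Lambda=\log\binom Nk$. Logarithms are binary, and $C$ is an absolute constant.
\begin{itemize}
\item We present (in Section~\ref{sec:mech}) a mechanism that keeps a reputation for each \emph{group} of $k$ workers, and updates it by observing only a few members of the group together.
\item We determine (in Section~\ref{sec:analysis}) the value of an additional worker in a small team. For $k\ge2$ and $k\ll n\ll\Lambda$, we prove $M=\binom Nk2^{-(1+o(1))n}$ (Theorem~\ref{thm:halving}).
\item We show that $\Lambda$ is a threshold. For $2\le k\le N^{1-\Omega(1)}$, the cost falls from $\binom Nk^{1-o(1)}$ when $n=o(\Lambda)$ to at most $N\binom Nk^{o(1)}$ when $n=\omega(\Lambda)$ (Corollary~\ref{cor:threshold}).
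\item For $Ck^{3/2}\log N\le n\le\sqrt N$ we prove $M=\Theta(kN/n)$. The upper bound does not need a perfect group. If a fixed group is entirely absent in $L$ of the first $T$ rounds, the master expects at most $(1+\delta)L+O(kN/n)$ rounds without a reply, where $\delta=Ck^{3/2}(\log N)/n$. This holds for every $T$ with the same team size (Theorem~\ref{thm:large}).
\item We turn these bounds into eventual correctness when the covering group is altruistic and the other workers answer arbitrarily (Theorem~\ref{thm:correct}).
\end{itemize}

Several ingredients are borrowed. Training each part of a team on the rounds that the earlier parts miss is the idea of~\cite{streeter,ranked}. Approximate inclusion-exclusion is due to Linial and Nisan~\cite{linial} and Kahn, Linial and Samorodnitsky~\cite{kahn}, and one of our two polynomials is that of Buhrman et al.~\cite{bcwz}. Han, Wang and Chen~\cite{han} showed that rewards of low degree make combinatorial bandits easier. We use exponential weights with importance sampling~\cite{exp3} and the potential of Audibert and Bubeck~\cite{inf}. Our main lower bound uses limited independence as in~\cite{bestofk}. The main new results are the upper bounds. Their key step is to use an approximating polynomial to shrink the number of missed rounds by a fixed factor, at an additive cost that does not depend on $T$, and then to iterate.

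\section{Model}
\label{sec:model}

\paragraph{\bf\em Master-worker framework.}
There is a master and a pool $\Pool$ of $N$ workers. In round $r=1,2,\dots$ the master sends a task, which has a unique solution, to a \emph{team} $W_r$ of at most $n$ workers. The randomized procedure that chooses the teams is the \emph{selection rule}. We place no limit on its running time. A \emph{group} is a set of $k$ workers. Throughout, $1\le k\le n<N$, and the master knows these three numbers.

\paragraph{\bf\em Worker unavailability.}
At the start of round $r$, an \emph{environment} fixes the set $A_r\subseteq\Pool$ of workers that would reply in time if selected. It may use its own randomness and everything that happened in earlier rounds, including the master's earlier coins. The master then draws $W_r$ with fresh coins, without seeing $A_r$, and learns $W_r\cap A_r$. A set of workers is \emph{silent} in round $r$ if it is disjoint from $A_r$. The round is silent if $W_r$ is.

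\paragraph{\bf\em Covering groups and cost.}
Among the first $T$ rounds, let $S_T$ be the number of silent rounds, and let $L_T(Q)$ be the number in which the group $Q$ is silent. A fixed set of workers \emph{covers} an environment if almost surely it is never silent. A covering set of fewer than $k$ workers can be padded to a covering group. Define
\[
M=M(N,k,n)=\inf_{\text{selection rules}}\ \sup_{\substack{\text{environments with}\\ \text{a covering group}}}\E S_\infty ,
\qquad \Lambda=\log\binom Nk .
\]

\paragraph{\bf\em Worker types and auditing.}
The replies of an \emph{altruistic} worker are correct, and those of a \emph{malicious} worker are wrong. In our positive results, all workers that are not altruistic may choose their answers jointly and arbitrarily, knowing the past and the current team. This includes the rational workers of~\cite{pool}, so payments play no role here. To \emph{audit} is to compute the task and compare the result with the replies. The master audits at random with a fixed probability $p\in(0,1)$, tossing the coin after the replies arrive. We also let it audit because of what it has received, and we call such an audit \emph{forced}.

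\paragraph{\bf\em Eventual correctness.}
We formalize the goal of~\cite{pool} as follows. Almost surely, in all but finitely many rounds, the master receives a correct reply, obtains the correct result and makes no forced audit.

\section{Reputation-based Mechanism}
\label{sec:mech}

\paragraph{\bf\em Master's algorithm.}
Algorithm~\ref{alg:master} deals with truthfulness by banning every worker caught with a wrong answer. Responsiveness is left to the selection rule, which sees a banned worker as unavailable.

\begin{algorithm}[ht]
\caption{Master's algorithm in round $r$}
\label{alg:master}
\begin{algorithmic}[1]
\STATE obtain $W_r$ from the selection rule and send the task to $W_r$
\STATE discard the replies of banned workers
\STATE tell the selection rule which of the other workers replied
\IF{no reply remains, or two remaining replies differ}
\STATE audit (forced)
\ELSE
\STATE audit with probability $p$, and otherwise accept the common answer
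\ENDIF
\STATE after an audit, use the computed result and ban every worker whose reply was wrong
\end{algorithmic}
\end{algorithm}

\paragraph{\bf\em Stacks of layers.}
A \emph{stack} is a selection rule given by an ordered list of \emph{layers}. In each round, every layer proposes a set of workers, its \emph{crew}. The team is the union of the crews and of at most two further sets, the \emph{probes}, which serve to gather information. Given the past, all crews and probes are drawn independently.

A round \emph{reaches} a layer if the crews of all earlier layers are silent. It \emph{passes} the layer if, in addition, the layer's own crew is silent. A layer changes its state only in rounds that reach it. A silent round passes every layer. The order of the layers matters only for the updates, since the task goes to the whole team at once. There are three kinds of layer.

\paragraph{\bf\em Enumeration layer.}
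This layer keeps a pointer into a cyclic list of all groups. Its crew is the current group. The pointer advances whenever a round passes the layer.

\paragraph{\bf\em Group layer.}
For an integer $1\le t\le k$ and $0<\varepsilon\le1$, a \emph{$(t,\varepsilon)$-polynomial} is a real polynomial $P$ of degree at most $t$ with
\[
P(0)=1,\qquad |P(j)|\le\varepsilon\quad(j=1,\dots,k).
\]
Thus $P(|G\cap A_r|)$ approximates the indicator that the group $G$ is silent. A group layer is specified by such a polynomial. Write $P(x)=\sum_{j=0}^tc_j\binom xj$, and put
\[
q=\binom kt\Big/\binom Nt,\qquad H=\sum_{j=0}^t2^j\binom kj,\qquad \eta=\frac{\varepsilon q}{H^2}.
\]
Note that $H\le3^k$ and $H\le(2k+1)^t$.

Every group $G$ has a reputation $w(G)$, initially $1$. The crew is one group, drawn with probability proportional to $w$. All group layers share one probe, a uniformly random sequence of $k$ distinct workers. Let $Y$ be the set of its first $t$ entries. If the round reaches the layer, each $w(G)$ is multiplied by $\exp(-\eta\widehat P(G))$, where
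\begin{equation}
\label{eq:estimate}
\widehat P(G)=\frac{\mathbf 1[Y\subseteq G]}{q}\sum_{j=0}^tc_j\,\frac{\binom kj}{\binom tj}\binom{|Y\cap A_r|}{j}.
\end{equation}

\paragraph{\bf\em Individual layer.}
This layer has integer parameters $m\ge1$ and $1\le s\le\sqrt N$, and a rate $0<\gamma\le1/2$. A stack contains at most one such layer. Worker $i$ has a score $g_i$, initially $0$. Let $\nu>\max_ig_i$ be the unique number with $\sum_i(\nu-g_i)^{-2}=1$. The reputation of worker $i$ is $\rho_i=(\nu-g_i)^{-2}$.

The crew consists of $m$ independent draws from $\rho$. The layer has its own probe, of at most $s$ workers, which contains worker $i$ with probability $s\sqrt{\rho_i/N}$. These numbers are at most $1$, and their sum is at most $s$ by Cauchy--Schwarz. To draw the probe, place intervals of these lengths end to end in $[0,s)$, and take the workers whose intervals meet a uniformly shifted copy of $\mathbb Z$. If the round passes the layer, each worker $i$ of this probe that replied has its score increased by $\gamma(\nu-g_i)$.

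\section{Analysis}
\label{sec:analysis}

We begin with negative results, then state what each layer achieves, and then combine the layers. Proofs not given here are in the Appendix. First, the selection rule of~\cite{pool} does not extend to covering groups.

\begin{observation}
\label{obs:greedy}
Let $2\le n\le N-2$. There is a pool of altruistic workers, covered by two of them, in which the mechanism of~\cite{pool} with \textsc{Linear} or \textsc{Exponential} reputation has infinitely many silent rounds with positive probability.
\end{observation}

The next bounds hold for every selection rule.

\begin{theorem}
\label{thm:lower}
Let $K=\binom Nk/\binom nk$. Then
\[
\text{\rm(a)}\quad M\ge2^{-n-1}(K-1),\qquad\qquad
\text{\rm(b)}\quad M\ge\frac k2\Big\lfloor\frac{N-k}{2n}\Big\rfloor .
\]
\end{theorem}

In~(a), the workers are available according to fair coins, except that the number of available members of the covering group is always odd. A team learns nothing unless it contains the whole group, and until then it is silent with probability at least $2^{-n}$. Theorem~\ref{thm:halving} will show that for small teams no environment, however adaptive, is substantially worse.

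For the next lemma, fix an environment, a group $Q$ (not necessarily covering) and a finite $T$. Write $L=\E L_T(Q)$. For a layer of a stack, let $\Sin$ and $\Sout$ be the expected numbers of rounds among the first $T$ that reach it and that pass it.

\begin{lemma}
\label{lem:layers}
\begin{enumerate}
\item[\rm(a)] An enumeration layer has $\Sout\le\binom Nk(L+1)$.
\item[\rm(b)] A group layer with a $(t,\varepsilon)$-polynomial has
\[
\Sout\le3\varepsilon\Sin+L+B,\qquad\text{where } B=\frac{\Lambda H^2}{\varepsilon}\binom Nt .
\]
\item[\rm(c)] An individual layer satisfies, for every $a\in[0,1]$,
\[
\Big(1-\frac{ka}{1-\gamma}\Big)\Sout\le2k(1-a)^m\Sin+L+\frac{2kN}{\gamma s}.
\]
\end{enumerate}
\end{lemma}

When $Q$ covers, the enumeration layer makes the number of missed rounds finite, and each later layer shrinks it, down to an additive term. An individual layer has a small additive term, but spends about $k$ workers for each constant factor. A group layer gains the factor $3\varepsilon$ with $k$ workers, but its additive term is exponential in the degree. So we need to know how small $\varepsilon$ can be for a given degree. Part~(a) below is known~\cite{bcwz}, and we include a proof for completeness.

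\begin{lemma}
\label{lem:poly}
\begin{enumerate}
\item[\rm(a)] For every integer $\ell\ge1$ there is a $(t,2^{-\ell})$-polynomial with $t\le7\sqrt{k\ell}$.
\item[\rm(b)] Let $1\le h\le k/4$ be an integer and $\varepsilon=(k+1)(6ek/h)^h2^{-k}$. If $\varepsilon\le1$, there is a $(k-h,\varepsilon)$-polynomial.
\end{enumerate}
\end{lemma}

\paragraph{\bf\em Small teams.}
Part~(b) is useful when $k$ is large. For bounded $k$ we guess all but two members of the group, and leave the last two to an individual layer.

\begin{lemma}
\label{lem:pair}
Let $\mu(n)=120nN^22^{-n}+4n^2N$. If $k\ge2$ and $n\ge k+2$, then
\[
M\le2\binom N{k-2}\big\lceil2\mu(n-k+2)\big\rceil .
\]
\end{lemma}

Together with Theorem~\ref{thm:lower}, this already gives the exact exponent for covering pairs: $M(N,2,\lfloor c\log N\rfloor)=N^{\max\{1,2-c\}+o(1)}$ for every constant $c>0$.

\begin{theorem}
\label{thm:halving}
Let $N\to\infty$, and let $k\ge2$ and $n$ depend on $N$ so that $n/k\to\infty$ and $n/\Lambda\to0$. Then
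\[
M=\binom Nk\,2^{-(1+o(1))n}.
\]
\end{theorem}

\begin{proof}
We have $\log\binom nk\le k\log(en/k)=o(n)$ and $K\ge2^{\Lambda-n}\to\infty$. So the lower bound follows from Theorem~\ref{thm:lower}(a). For the upper bound, by passing to subsequences, we may assume that $k$ is constant or that $k\to\infty$.

If $k$ is constant, then $n\to\infty$ and $n=o(\log N)$. Hence $\mu(n-k+2)=N^22^{-n+o(n)}$. Since $\binom N{k-2}N^2=O(\binom Nk)$, Lemma~\ref{lem:pair} gives the claim.

Now let $k\to\infty$, and put $z=(N-k)/k$. We have $\Lambda\le k\log(e(z+1))$ and $\Lambda/k\to\infty$. Therefore $z\to\infty$, and $\Lambda\le kz$ for large $N$. Let
\[
h=\lceil n/\log z\rceil+1 .
\]
Then $h=o(k)$, because $n=o(\Lambda)=o(k\log z)$. Lemma~\ref{lem:poly}(b) gives a $(k-h,\varepsilon)$-polynomial with $2^{-k}\le\varepsilon\le2^{-k+o(k)}$. Use an enumeration layer followed by $d=\lfloor n/k\rfloor-2$ group layers with this polynomial. With the shared probe, the team has at most $(d+2)k\le n$ workers.

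For $i\le k$ we have $\binom N{i-1}/\binom Ni\le1/z$. Thus $\binom N{k-h}\le\binom Nkz^{-h}\le\binom Nk2^{-n}/z$, and each group layer has
\[
B\le kz\cdot9^k\cdot2^k\cdot\binom Nk\frac{2^{-n}}z=\binom Nk2^{-n+o(n)}.
\]
Apply Lemma~\ref{lem:layers} with a covering group, so that $L=0$. Since $3\varepsilon\le1/2$ for large $N$, we get, for every $T$,
\[
\E S_T\le(3\varepsilon)^d\binom Nk+2B .
\]
Finally, $dk\ge n-3k$ gives $(3\varepsilon)^d\le2^{-n+o(n)}$. Let $T\to\infty$.
\qed
\end{proof}

\paragraph{\bf\em Large teams.}
To go further, we lower the degree along the stack. Layers of high degree quickly bring the number of missed rounds down to their own additive term. Layers of about half that degree then take its square root, and so on. The numbers of workers used in these stages form a geometric series.

\begin{theorem}
\label{thm:large}
There is an absolute constant $C$ with the following properties. In each part, one selection rule satisfies the bound for all environments, all groups $Q$ and all $T$.
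\begin{enumerate}
\item[\rm(a)] If $n\ge Ck\log N$, there is a rule with
\[
\E S_T\le2\,\E L_T(Q)+N^{C(\sqrt k+k^2(\log N)/n)} .
\]
\item[\rm(b)] If $\delta:=Ck^{3/2}(\log N)/n\le1$, there is a rule with
\[
\E S_T\le(1+\delta)\,\E L_T(Q)+\frac{28\,kN}{\min\{n,\sqrt N\}} .
\]
\end{enumerate}
In particular, $M=\Theta(kN/n)$ whenever $Ck^{3/2}\log N\le n\le\sqrt N$.
\end{theorem}

\begin{proof}
We take $C=12000$ and do not optimize it. In both parts $N>n\ge Ck$. Write $L=\E L_T(Q)$.

\emph{Blocks.} Let $U$ be the least power of two that is at least $\max\{2,\sqrt k\}$, so that $U\le2\sqrt k$. For $u\in\{2,4,\dots,U\}$, \emph{block $u$} consists of
\[
d_u=\big\lceil50\sqrt k(\log N)/u\big\rceil\le52\sqrt k(\log N)/u
\]
group layers, each using the polynomial of Lemma~\ref{lem:poly}(a) with $\ell=u^2$. These layers have $t\le7u\sqrt k$ and $3\varepsilon\le2^{-u^2/2}\le1/4$. Using $H\le N^t$, $\Lambda\le N$ and $u^2\le2u\sqrt k$, we obtain
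\[
B\le N^{1+3t+u^2}\le Z_u,\qquad\text{where } Z_u=N^{24u\sqrt k}.
\]
Also $(3\varepsilon)^{d_u}\le N^{-25u\sqrt k}\le1/(2Z_u)$. Suppose that in expectation $S$ rounds reach block $u$. Iterating Lemma~\ref{lem:layers}(b), the expected number that pass the whole block is at most
\begin{equation}
\label{eq:block}
\frac S{2Z_u}+\frac43(L+Z_u).
\end{equation}

\emph{Part (a).} Let $v$ be the least power of two that is at least $\max\{2,\,250k^{3/2}(\log N)/n\}$. Since $n\ge250k\log N$, we have $v\le U$. Use an enumeration layer followed by blocks $U,U/2,\dots,v$. Including the probe, the number of workers is at most
\[
2k+k\sum_{u\ge v}d_u\le2k+\frac{104k^{3/2}\log N}v\le\frac n2 .
\]
We claim that in expectation at most $2L+4Z_u$ rounds pass block $u$. For $u=U$, substitute $S\le N^k(L+1)\le Z_U(L+1)$ in~\eqref{eq:block}. For $u<U$, induction gives $S\le2L+4Z_{2u}=2L+4Z_u^2$. Then~\eqref{eq:block} is at most
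\[
\frac L{Z_u}+2Z_u+\frac43(L+Z_u)\le2L+4Z_u .
\]
Hence $\E S_T\le2L+4Z_v$. Since $v\le2+500k^{3/2}(\log N)/n$, we have $4Z_v\le N^{49\sqrt k+Ck^2(\log N)/n}$, which proves~(a).

\emph{Part (b).} Now $v=2$. Append to the same stack an individual layer with $m=\lfloor n/4\rfloor$, $s=\min\{m,\lfloor\sqrt N\rfloor\}$ and $\gamma=1/2$. The team has at most $n$ workers. Moreover $m\ge n/5$, $s\ge\min\{n,\sqrt N\}/5$, and the new layer has $\Sin\le2L+4N^{48\sqrt k}$. Apply Lemma~\ref{lem:layers}(c) with $a=\delta/(8k)$. We have
\[
(1-a)^m\le2^{-am}\le2^{-\delta n/(40k)}=N^{-300\sqrt k}.
\]
As $\delta\ge1/N$ and $k\le N$, it follows that $2k(1-a)^m\Sin\le\delta L/4+1$. Therefore
\[
(1-\delta/4)\,\Sout\le(1+\delta/4)L+1+\frac{20kN}{\min\{n,\sqrt N\}} .
\]
Dividing by $1-\delta/4\ge3/4$ gives~(b). The last statement follows from~(b) with $L=0$ and from Theorem~\ref{thm:lower}(b).
\qed
\end{proof}

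\begin{corollary}
\label{cor:threshold}
Fix $c>0$, and let $N\to\infty$ with $2\le k\le N^{1-c}$. If $n/\Lambda\to0$, then $M=\binom Nk^{1-o(1)}$. If $n/\Lambda\to\infty$, then $M\le N\binom Nk^{o(1)}$.
\end{corollary}

\begin{proof}
In the first case, Theorem~\ref{thm:lower}(a) and $\binom nk\le2^n$ give $M\ge2^{\Lambda-2n-2}$ for large $N$. An enumeration layer gives $M\le2^\Lambda$.

In the second case, $\Lambda\ge ck\log N$ implies $n/(k\log N)\to\infty$. If $n\ge Ck^{3/2}\log N$, then Theorem~\ref{thm:large}(b) gives $M\le28kN=N2^{o(\Lambda)}$. Otherwise $\sqrt k<Ck^2(\log N)/n$, and Theorem~\ref{thm:large}(a) gives $\log M\le O((k\log N)^2/n)=o(\Lambda)$.
\qed
\end{proof}

\paragraph{\bf\em Wrong answers.}
Finally, we show that cheating adds a separate cost that does not depend on $T$.

\begin{theorem}
\label{thm:correct}
\begin{enumerate}
\item[\rm(a)] Suppose that a set of at most $k$ altruistic workers covers the environment, and that $f$ workers are not altruistic. Run Algorithm~\ref{alg:master} with a rule that has $\E S_\infty\le M'<\infty$ in every environment with a covering group. Then, over the infinite execution, the master expects at most $f/p$ wrong results and at most $M'+f$ forced audits. In particular, eventual correctness holds.
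\item[\rm(b)] Suppose that every worker is altruistic or malicious, and that the sets $A_r$ are drawn independently from one distribution on subsets of $\Pool$. Then eventual correctness can be achieved if and only if some set of at most $n$ altruistic workers covers.
\end{enumerate}
\end{theorem}

When workers are also available independently of each other, a set covers only if one of its members is always available. In that case part~(b) reduces to the condition of~\cite{pool}.

\paragraph{\bf\em Discussion.}
The results have three limitations.

First, Corollary~\ref{cor:threshold} locates the team size at which the exponent of $\binom Nk$ collapses, but not the least team size at which $M$ becomes $N^{O(1)}$. For growing $k\le N^{1-\Omega(1)}$, our bounds place that size between $\Omega(k\log N)$ and $O(k^{3/2}\log N)$. We leave this gap open.

Second, a group layer stores $\binom Nk$ reputations. If $n\ge Ck^2\log N$, the group layers can be dropped. The calculation for Theorem~\ref{thm:large}(b), with $\Sin\le N^k(L+1)$, then gives the same bound with $\delta=Ck^2(\log N)/n$. That rule stores only one group and $N$ scores.

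Third, the workers' answers may depend on the current team, but their availability may not. Some such restriction is needed. An environment that sees $W_r$ can make only one member of $Q\setminus W_r$ available whenever $Q\not\subseteq W_r$. For a random $Q$, the first $r$ rounds are then all silent with probability at least $1-r/K$. The expected cost is at least $(K-1)/2$, and the factor $2^{-n}$ disappears.

\appendix
\section*{Appendix}
\section{Omitted Proofs}

\paragraph{\bf Proof of Observation~\ref{obs:greedy}.}
In each round, a fair coin makes exactly one of workers $1$ and $2$ available. Every other worker is available independently with probability $3/4$. All truthfulness reputations in~\cite{pool} stay equal to $1$, so the mechanism selects the $n$ workers with the largest ratio $(\text{replies}+1)/(\text{selections}+1)$.

For each worker $i\ge3$, we may draw in advance the outcomes of its successive selections. The quantity $(\text{replies}+1)-\frac23(\text{selections}+1)$ is a random walk with positive start and positive drift, so it stays positive forever with positive probability. These walks are independent. Hence, with positive probability, all $N-2\ge n$ of these workers keep a ratio above $2/3$ forever.

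On that event, worker $1$ is almost surely selected only finitely often, since otherwise its ratio would tend to $1/2$. A team without worker $1$ is silent with conditional probability at least $4^{-n}$. The conditional Borel--Cantelli lemma completes the proof.
\qed

\paragraph{\bf Proof of Theorem~\ref{thm:lower}.}
(a) Fix a selection rule. Under $\Pr_0$, let the $A_r$ be independent uniform subsets of $\Pool$. Under $\Pr_Q$, let them be independent and uniform among the sets $A$ with $|A\cap Q|$ odd. The group $Q$ covers the second environment.

If $Q\not\subseteq W$, then $A_r\cap W$ is a uniform subset of $W$ under both laws. So a transcript of teams and replies in which no team contains $Q$ has the same probability under both. Therefore
\[
\Pr\nolimits_Q[\text{round $r$ is silent}]\ \ge\ \Pr\nolimits_0[\text{round $r$ is silent, and } Q\not\subseteq W_i\text{ for all }i\le r].
\]
Any $r$ teams contain at most a fraction $r/K$ of the groups, and $\Pr_0[\text{round $r$ is silent}]\ge2^{-n}$. For $r\le K$, the average of the right side over $Q$ is thus at least $2^{-n}(1-r/K)$. With $b=\lfloor K\rfloor$, we have
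\[
\sum_{r=1}^b\Big(1-\frac rK\Big)=b-\frac{b(b+1)}{2K}\ge\frac{K-1}2 ,
\]
because $(K-b)(K-b-1)\le0$. Some $Q$ attains at least the average.

(b) Let $\tau=\lfloor(N-k)/(2n)\rfloor$, and choose distinct workers $i_1,\dots,i_k$ uniformly at random. There are $k$ phases of $\tau$ rounds, and in phase $j$ only $i_j$ is available. Afterwards all workers are available. The chosen workers form a covering group.

Condition on $i_1,\dots,i_{j-1}$ and on all coins of the master. This determines the $\tau$ teams that it would use in phase $j$ if it received no reply. They contain at most $\tau n\le(N-k)/2$ workers, while $i_j$ is uniform among more than $N-k$ workers. So the whole phase is silent with probability at least $1/2$. Sum over $j$, and fix a choice of workers that attains at least the average.
\qed

\paragraph{\bf Proof of Lemma~\ref{lem:layers}.}
(a) Among any $\binom Nk$ consecutive advances of the pointer, one moves it away from $Q$. That happens in a round in which $Q$ is silent. So there are at most $\binom Nk(L_T(Q)+1)$ advances.

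\medskip\noindent
(b) The coefficients of $P$ are the finite differences $c_j=\sum_{i=0}^j(-1)^{j-i}\binom jiP(i)$. Since $|P(i)|\le1$ for $0\le i\le k$, we have $|c_j|\le2^j$. Hence the sum in~\eqref{eq:estimate} has absolute value at most $H$.

Condition on the past, on $A_r$ and on the crews of the earlier layers. This determines whether round $r$ reaches the layer, and leaves the distributions of its crew and of $Y$ unchanged. For a group $G$, the event $Y\subseteq G$ has probability $q$. Given this event, $Y$ contains any fixed $j$-subset of $G$ with probability $\binom tj/\binom kj$. Counting the $j$-subsets of $G\cap A_r$, we get, for the conditional expectations,
\begin{equation}
\label{eq:moments}
\E\widehat P(G)=\sum_{j=0}^tc_j\binom{|G\cap A_r|}j=P(|G\cap A_r|),\qquad
\eta\,\E\widehat P(G)^2\le\frac{\eta H^2}q=\varepsilon .
\end{equation}
Also $\eta|\widehat P(G)|\le\eta H/q\le1$.

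Let $\Phi=\sum_Gw(G)$ and $\pi(G)=w(G)/\Phi$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, an update increases $\ln\Phi$ by at most
\[
-\eta\sum_G\pi(G)\widehat P(G)+\eta^2\sum_G\pi(G)\widehat P(G)^2 .
\]
Initially $\ln\Phi\le\Lambda$, and always $\Phi\ge w(Q)$. Summing over the rounds $r\le T$ that reach the layer gives
\[
\sum_r\sum_G\pi_r(G)\widehat P_r(G)\le\sum_r\widehat P_r(Q)+\frac\Lambda\eta+\eta\sum_r\sum_G\pi_r(G)\widehat P_r(G)^2 .
\]
Take expectations and use~\eqref{eq:moments}. The value $P(|G\cap A_r|)$ is within $\varepsilon$ of the indicator that $G$ is silent, and the crew has law $\pi_r$. Hence
\[
\Sout-\varepsilon\Sin\le(L+\varepsilon\Sin)+\frac\Lambda\eta+\varepsilon\Sin .
\]
Finally, $\Lambda/\eta=\Lambda H^2/(\varepsilon q)\le B$.

\medskip\noindent
(c) Define
\[
\Psi(g)=\min_{y>\max_ig_i}\Big(y+\sum_i\frac1{y-g_i}\Big).
\]
The function of $y$ is convex, and its derivative vanishes at $y=\nu$, so the minimum is attained there. Initially $\Psi=2\sqrt N$, and always $\Psi(g)\ge\max_ig_i\ge\frac1k\sum_{i\in Q}g_i$.

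Put $\theta=\gamma s/\sqrt N$. Condition on the past, on $A_r$ and on all crews, and suppose that round $r$ passes the layer. A worker $i\in A_r$ is in the layer's probe with probability $s\sqrt{\rho_i/N}$, and then gains $\gamma/\sqrt{\rho_i}$. Its expected gain is therefore $\theta$.

After the update, $\nu$ still exceeds all scores. Evaluating at $y=\nu$ shows that $\Psi$ grows by at most $\frac\gamma{1-\gamma}\sum_i\sqrt{\rho_i}$, where the sum is over the workers whose scores were increased. The expectation of this bound is $\frac\theta{1-\gamma}\alpha_r$, where $\alpha_r=\sum_{i\in A_r}\rho_i\le1$.

Let $\sigma_r$ be the indicator that round $r$ passes the layer. The preceding estimates give
\[
\frac\theta k\,\E\sum_{r\le T}\sigma_r|A_r\cap Q|\ \le\ 2\sqrt N+\frac\theta{1-\gamma}\,\E\sum_{r\le T}\sigma_r\alpha_r .
\]
The expectation on the left is at least $\Sout-L$. On the right, the rounds with $\alpha_r\le a$ contribute at most $a\Sout$ to the expectation. A round that reaches the layer passes it with conditional probability $(1-\alpha_r)^m$, so the rounds with $\alpha_r>a$ contribute at most $(1-a)^m\Sin$. Thus
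\[
\Sout-L\le\frac{2kN}{\gamma s}+\frac k{1-\gamma}\big(a\Sout+(1-a)^m\Sin\big).
\]
Rearranging and using $\gamma\le1/2$ proves the claim.
\qed

\paragraph{\bf Proof of Lemma~\ref{lem:poly}.}
(a) If $7\sqrt{k\ell}\ge k$, take $\prod_{j=1}^k(1-x/j)$. Otherwise $\ell<k$. Let $\Ch_d$ be the Chebyshev polynomial with $\Ch_d(\cos\phi)=\cos d\phi$. For $1\le j\le\ell$, put
\[
D_j=\big\lceil\sqrt{k/j}\,\big\rceil,\qquad
\beta_j=\frac{1-\cos(\pi/(2D_j))}j,\qquad
F_j(x)=\Ch_{D_j}(1-\beta_jx).
\]
Then $F_j(0)=1$ and $F_j(j)=0$. Since $\beta_j\le\pi^2/(8jD_j^2)\le2/k$, we have $|F_j|\le1$ on $[0,k]$. Next put
\[
D_0=\big\lceil2\sqrt{k\ell}\,\big\rceil,\qquad
F_0(x)=\frac{\Ch_{D_0}(1+(\ell-x)/k)}{\Ch_{D_0}(1+\ell/k)} .
\]
For $0\le y\le1$ we have $\Ch_d(1+y)\ge\frac12(1+\sqrt y)^d\ge2^{d\sqrt y-1}$. So the denominator is at least $2^{2\ell-1}\ge2^\ell$. Hence $F_0(0)=1$ and $|F_0|\le2^{-\ell}$ on $[\ell,k]$. The product $P=F_0F_1\cdots F_\ell$ has the required values. Its degree is at most
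\[
3\sqrt{k\ell}+\sum_{j=1}^\ell2\sqrt{k/j}\le7\sqrt{k\ell}<k .
\]

\noindent
(b) Let $J$ consist of the $h$ consecutive integers starting at $\lfloor k/2\rfloor$, and let
\[
P(x)=\prod_{j\in\{1,\dots,k\}\setminus J}\Big(1-\frac xj\Big).
\]
It has degree $k-h$, equals $1$ at $0$, and vanishes on $\{1,\dots,k\}\setminus J$. Let $x\in J$. The product of $|1-x/j|$ over all $j\in\{1,\dots,k\}\setminus\{x\}$ equals $1/\binom kx$. So
\[
|P(x)|=\binom kx^{-1}\prod_{j\in J\setminus\{x\}}\frac j{|j-x|}.
\]
If $i$ elements of $J$ are smaller than $x$, the last product is at most
\[
\frac{k^{h-1}}{i!\,(h-1-i)!}\le\frac{(2k)^{h-1}}{(h-1)!}\le\frac{(2k)^h}{h!}\le\Big(\frac{2ek}h\Big)^h .
\]
Finally, $\binom k{\lfloor k/2\rfloor}\ge2^k/(k+1)$, and $\binom k{j+1}/\binom kj\ge1/3$ for $j+1\le3k/4$. Hence $\binom kx\ge3^{-h}2^k/(k+1)$, and $|P(x)|\le\varepsilon$.
\qed

\paragraph{\bf Proof of Lemma~\ref{lem:pair}.}
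Let $n'=n-k+2\ge4$. We first give a rule for covering pairs with teams of size $n'$. Use an enumeration layer over pairs, followed by an individual layer with $m=n'-3$, $s=1$ and $\gamma=1/n'$. Apply Lemma~\ref{lem:layers}(c) with group size $2$, $L=0$ and $a=(1-\gamma)^2/2$. The factor on the left equals $\gamma$. Moreover $\Sin\le N^2/2$, and
\[
(1-a)^m\le\Big(\frac{1+2/n'}2\Big)^{n'-3}\le8e^22^{-n'}.
\]
So the expected number of silent rounds is at most $16e^2n'N^22^{-n'}+4n'^2N\le\mu(n')$.

For general $k$, go cyclically through all sets $R$ of $k-2$ workers, running one phase for each. In the phase of $R$, the team is $R$ together with the team of a fresh copy of the pair rule. If a member of $R$ replies, the copy is told that all its workers replied. Otherwise it is told the truth. The phase ends at its $\lceil2\mu(n')\rceil$-th silent round, if there is one.

The copy faces the environment in which $A'_r=\Pool$ if $A_r\cap R\ne\emptyset$, and $A'_r=A_r$ otherwise. A round is silent for the copy exactly when it is silent for the master. If $R$ is contained in the covering group $Q$, then the pair $Q\setminus R$ covers this environment. By Markov's inequality, such a phase ends with probability at most $1/2$, whatever happened before it. So the expected number of cycles that are started is at most $2$. Each cycle contains at most $\binom N{k-2}\lceil2\mu(n')\rceil$ silent rounds.
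\qed

\paragraph{\bf Proof of Theorem~\ref{thm:correct}.}
(a) Let $X_r$ be the set of workers banned before round $r$. The selection rule faces the sets $A_r\setminus X_r$. These are fixed before $W_r$ is drawn, so they form an environment. Altruistic workers are never banned, so this environment has a covering group. The expected number of rounds in which no reply remains is therefore at most $M'$. Every other forced audit follows a disagreement and bans a new worker, so there are at most $f$ of them.

A wrong result is accepted only in a round in which a worker that is not banned gives a wrong reply. Given the past and the replies, such a round leads to a new ban with probability at least $p$. There are at most $f$ bans, so the expected number of such rounds is at most $f/p$. All these counts are almost surely finite, which gives eventual correctness.

(b) If at most $n$ altruistic workers cover, apply~(a) with $k=n$ and an enumeration layer. Suppose that no such set covers. Then every team has a positive probability of containing no available altruistic worker. There are finitely many teams, so these probabilities have a positive minimum. By the conditional Borel--Cantelli lemma, almost surely there are infinitely many rounds without a correct reply, whatever the master does.
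\qed

\end{document}
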